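# Strongly correlated knapsack problems and the arithmetic of fixed charges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random 0–1 Knapsack Problems with a fixed number of classes of $n$ items each. The weights are uniform in $\{1,\dots,R\}$, and an item of class $i$ earns its weight plus a positive fixed charge $\kappa_iR$. One class gives the Strongly Correlated Knapsack Problem. We show that the difficulty is governed by the number $\rho$ of rationally independent charges among the classes that the greedy solution packs only in part.

Let the charges be algebraic, or let them satisfy a Diophantine condition that holds almost everywhere. Let the capacity be $\lfloor\gamma n\rfloor R$ plus one random weight, where the fixed ratio $\gamma$ avoids a finite set. We give an exact algorithm which, with high probability, takes time $\exp(O(n^{1/(\rho+1)}))$ times a polynomial in $\log R$. For efficiently computable charges and $\ln R=n^{\theta+o(1)}$ with $\theta\ge1/(\rho+1)$, no algorithm has a smaller exponent, unless lattice problems in dimension $d$ can be approximated within polynomial factors in worst-case time $\exp(d^{1-\varepsilon})$. The exponent is thus $1/2$ for the classical problem and $1/3$ for two partly packed classes with charges in ratio $\sqrt2$.

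For one charge and a uniformly random capacity, we also find the limiting probability that Pisinger's cardinality bound is attained. It is $(1-3\alpha^2/2\pi^2)_+^2$ when $\ln R\sim\alpha\sqrt n$.

*Keywords:* Knapsack Problem; Fixed-charge Problem; Average-case complexity; Diophantine approximation; Lattice problems

## 1. Introduction

In a Strongly Correlated Knapsack Problem (SCKP) every profit exceeds the corresponding weight by the same charge $k$. Random instances of this kind are a standard benchmark for exact algorithms, and variants with two charges have been proposed as further hard tests [15]. We ask how hard such instances really are when the coefficient range $R$ is allowed to grow.

Pisinger [14] used the bound $c+k(b-1)$, where $b$ is the break item, and observed that a single interchange of items usually attains it when $n$ is large compared with $R$. For the remaining cases he fixed the number of chosen items and applied dynamic programming. Cardinality bounds were then built into general codes [13]. The guarantees for these methods, and for recent Subset-sum algorithms [5, 11], are polynomial in $R$ and hence exponential in the length of a coefficient. Probabilistic analyses that avoid the dependence on $R$ [3, 4, 10] need randomness in the profit beyond that in the weight, which is absent here. Random partitioning with a cardinality constraint was studied in [6], where the transition occurs at $\log R$ linear in $n$. We know of no earlier result that determines the average-case complexity of SCKP.

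This paper determines the exponent of that complexity for any fixed number of charges, under the conditions of Section 2 and a standard assumption on lattices. If $\ln R=n^{\theta+o(1)}$, the complexity is

$$
\exp\big(n^{\mu+o(1)}\big),\qquad \mu=\min\Big\{\theta,\ \frac1{\rho+1}\Big\}. \tag{1}
$$

An irrational ratio between charges therefore makes the problem easier. The reason is roughly as follows. Changing the number of items in each class by up to $L$ costs about $RL^2/n$ in weight, and it tunes the sum of the charges with precision $RL^{1-\rho}$. The two quantities meet at $L=n^{1/(\rho+1)}$. A residual capacity of order $RL^2/n$ is then left, and filling it is a Subset-sum Problem with about $e^{L}$ candidates. A similar balance is known for integer hulls of large balls [2].

Section 2 defines the model, and Section 3 shows how precisely a residual capacity can be filled. Section 4 presents the algorithm. Section 5 proves that optimal solutions leave an extremely small slack, and obtains (1) unconditionally as the number of steps of the value function near the given capacity. Section 6 turns the small slack into a reduction from worst-case lattice problems. Section 7 finds the threshold for Pisinger's bound, and Section 8 discusses what remains open.

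## 2. Problems with several fixed charges

There are $m$ classes with $n$ items each, and $N=mn$. Item $j$ belongs to class $i(j)$. The problem is

$$
\begin{aligned}
\text{maximize}\quad & z=\sum_{j=1}^{N}(w_j+k_{i(j)})x_j\\
\text{subject to}\quad & \sum_{j=1}^{N}w_jx_j\le c,\qquad x_j\in\{0,1\}.
\end{aligned}\tag{2}
$$

We fix $m$, positive reals $\kappa_1,\dots,\kappa_m$ and a rational $\gamma\in(0,m/2)$. The charges are positive integers with $|k_i-\kappa_iR|\le1$. The numbers $w_0,w_1,\dots,w_N$ are independent and uniform in $\{1,\dots,R\}$, and

$$c=\lfloor\gamma n\rfloor R+w_0 .$$

The $R$ possible values of $c$ form the *window*. Constants may depend on the fixed parameters, but not on $n$ or $R$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

Define $s>0$ by $\frac12\sum_i\min\{1,s\kappa_i\}^2=\gamma$. We assume that $s\kappa_i\ne1$ for all $i$, which excludes fewer than $m$ values of $\gamma$. Class $i$ is *active* if $s\kappa_i<1$. Let $\rho\ge1$ be the dimension over $\mathbb Q$ of the span of the active $\kappa_i$. Number the classes so that $\kappa_1,\dots,\kappa_\rho$ are active and independent over $\mathbb Q$, and put

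$$L=n^{1/(\rho+1)},\qquad\text{so that}\qquad L^2/n=L^{1-\rho}.$$

Write $|y|$ for the maximum norm. We assume that for each $\eta>0$ there is $C_\eta>0$ such that every integer vector $y$ supported on the active classes satisfies

$$
\kappa\cdot y=0\qquad\text{or}\qquad|\kappa\cdot y|\ge C_\eta|y|^{1-\rho-\eta}. \tag{3}
$$

This is automatic for $\rho=1$, and it holds for almost every $\kappa$ by the Borel–Cantelli lemma. It also holds for all algebraic $\kappa$. Indeed, Schmidt [16] proved the inequality in (3) for all nonzero integer combinations of $\rho$ real algebraic numbers independent over $\mathbb Q$, and we apply it to a basis of the group generated by the active $\kappa_i$.

From here to the end of Section 5 we assume $R\ge n^3$ and **divide all weights, charges and capacities by $R$**, keeping their names. Thus $0<w_j\le1$ and $|k_i-\kappa_i|\le1/R$.

The *count vector* $\beta\in\{0,\dots,n\}^m$ of a solution lists how many items it takes from each class. Let $v_i(t)$ be the weight of the $t$ lightest items of class $i$, and put

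$$v(\beta)=\sum_iv_i(\beta_i),\qquad r(\beta)=c-v(\beta).$$

We call $\beta$ *feasible* if its *residual capacity* $r(\beta)$ is nonnegative. The value of a solution is its weight plus $k\cdot\beta$, and

$$|k\cdot\beta-\kappa\cdot\beta|\le N/R. \tag{4}$$

Order the items by nondecreasing $w_j/\kappa_{i(j)}$ and take the longest initial segment of weight at most $\lfloor\gamma n\rfloor$. Let $\beta'$ be its count vector, and let $\sigma$ be the ratio $w_j/\kappa_{i(j)}$ of the next item. Neither depends on $w_0$. Put $\ell=\ln^2n$.

**Theorem 1.** *W.h.p. the following statements hold.*

*(i) Every interval $I\subseteq[0,1]$ of length $|I|\ge\ell/n$ contains between $n|I|/2$ and $2n|I|$ weights of each class.*

*(ii) $\sigma=s+o(1)$, and $\beta'_i=(\min\{1,s\kappa_i\}+o(1))n$ for all $i$.*

**Proof.** For (i), apply Chernoff's bound to the $O(n^2)$ intervals with endpoints in $\frac1n\mathbb Z$, and approximate $I$ from inside and outside. For fixed $u$, the items with $w_j\le u\kappa_{i(j)}$ have total weight $(\frac12\sum_i\min\{1,u\kappa_i\}^2+o(1))n$ w.h.p. The sum is strictly increasing near $u=s$, so (ii) follows from the law of large numbers. □

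We assume (i) and (ii) below. Fix $\varepsilon_0\in(0,1/4)$ such that $2\varepsilon_0\le s\kappa_i\le1-2\varepsilon_0$ for the active classes and $s\kappa_i\ge1+2\varepsilon_0$ for the others.

**Theorem 2.** *Let $\tau$ separate the lighter items of a class from the heavier ones, and let $S$ be the sum of $|w_j-\tau|$ over the $a$ items nearest to $\tau$ on one side. Then $S\ge a^2/(8n)$ if $a\ge4\ell$, and $S\le a(2a+\ell)/n$ if $0\le\tau\le1$.*

**Proof.** By (i), at most $a/2$ of these items lie within $a/(4n)$ of $\tau$ when $a\ge4\ell$. If $0\le\tau\le1$, all of them lie within $(2a+\ell)/n$ of $\tau$. □

Let $D(\beta)$ be the sum of $|w_j-\sigma\kappa_{i(j)}|$ over the items in which the lightest solutions with count vectors $\beta$ and $\beta'$ differ. Then $v(\beta)-v(\beta')=\sigma\kappa\cdot(\beta-\beta')+D(\beta)$, that is,

$$
r(\beta)+D(\beta)+\sigma\,\kappa\cdot(\beta-\beta')=c-v(\beta')\in(0,2). \tag{5}
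$$

Theorem 2 and the choice of $\varepsilon_0$ give

$$
|\beta-\beta'|\le\sqrt{8nD(\beta)}+4\ell,\qquad |\beta_i-\beta'_i|\le D(\beta)/\varepsilon_0\quad\text{for inactive }i. \tag{6}
$$

## 3. Filling the residual capacity

Interchanging items within a class does not alter the count vector. The next theorem shows that a residual capacity of order $\lambda^2/n$ can be filled by interchanges up to an error exponentially small in $\lambda$. The growth of a set of subset sums is analysed in the manner of Lueker [12].

**Theorem 3.** *Fix $B>0$ and $0<a<1/2$, and let $\lambda=n^a$ and $\zeta=\varepsilon_0/200$. W.h.p. the following holds for every class $i$, every integer $t\in[\varepsilon_0n,(1-\varepsilon_0)n]$ and every $r\in[2\lambda^2/n,B]$. Some $t$ items of class $i$ have total weight in*

$$[v_i(t)+r-\Delta,\ v_i(t)+r],\qquad \Delta=e^{-\zeta\lambda}+2n/R .$$

**Proof.** Write $w_j=\lceil Ru_j\rceil/R$ with $u_j$ uniform in $(0,1]$. Rounding raises $v_i(t)$, and any other sum within the class, by at most $n/R$. It is therefore enough to prove the claim for the $u_j$, with error $e^{-\zeta\lambda}$ and for $r\in[\lambda^2/n,B]$, and to apply it to $r-n/R$. Theorem 1(i) holds for the $u_j$ as well.

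Fix the class and $t$, and let $\tau$ be the $t$-th smallest weight. Put

$$Q=\lambda/n,\qquad \varepsilon_1=\varepsilon_0/10,\qquad \Delta_0=e^{-\zeta\lambda}/2,$$

and let $I^-=[\tau-Q,\tau)$ and $I^+=(\tau,\tau+Q]$. Condition on $\tau$, on which items lie in $I^+$, on which lie below $\tau-Q$, and on all other weights. The unrevealed weights are independent and uniform in $I^+$ or in $[0,\tau-Q)$, respectively.

Theorem 1(i) implies the following properties of the revealed data, so we may assume them:

- $\varepsilon_0/2\le\tau\le1-\varepsilon_0/2$;
- each of $I^-$ and $I^+$ holds at least $\lambda/2$ items;
- $[\tau+\varepsilon_1,\tau+2\varepsilon_1]$ holds at least $\varepsilon_1n/2$ items;
- at least $\varepsilon_0n/2$ items lie below $\tau-Q$.

We start from the $t$ lightest items and use three kinds of interchange.

*Small interchanges.* Form $J=\lfloor\lambda/10\rfloor$ disjoint pairs, each with one item from $I^-$ and one from $I^+$. Interchanging pair $p$ adds $\xi_p\in[0,2Q]$ to the weight. The $\xi_p$ are independent, and each has density at most $1/Q$. Define

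$$G_0=[0,\Delta_0],\qquad G_p=G_{p-1}\cup(G_{p-1}+\xi_p).$$

For a fixed set $G$, the expected measure of $G\cap(G+\xi_p)$ is at most $|G|^2/Q$. Hence, as long as $|G_{p-1}|\le Q/4$, we have $|G_p|\ge\frac32|G_{p-1}|$ with conditional probability at least $1/2$. By Hoeffding's inequality, except with probability $e^{-J/8}$,

$$|G_J|\ge\min\{Q/4,\ (3/2)^{J/4}\Delta_0\}=Q/4 .$$

Moreover $G_J\subseteq[0,2JQ+\Delta_0]\subseteq[0,\lambda^2/(4n)]$.

*Large interchanges.* Fix $r$. While the part of $r$ still to be filled exceeds $3\varepsilon_1$, replace an unused item of $I^-$ by an unused item of $[\tau+\varepsilon_1,\tau+2\varepsilon_1]$. Each step adds between $\varepsilon_1$ and $2\varepsilon_1+Q$. After $O(1)$ steps the remainder $r'$ lies in $[\lambda^2/n,3\varepsilon_1]$.

*The last interchange.* Choose an unused item of $I^+$, of weight $u$, and put $T=u-r'+G_J$. Then $T\subseteq[0,\tau-Q)$ and $|T|\ge Q/4$, and $T$ is independent of the weights below $\tau-Q$. One of those weights, say $u'$, lies in $T$, except with probability $e^{-\varepsilon_0\lambda/8}$. Replacing $u'$ by $u$ leaves the remainder $r'-(u-u')\in G_J$, which the small interchanges reduce to a number in $[0,\Delta_0]$.

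Let $r$ run through a grid of spacing $\Delta_0$ starting at $\lambda^2/n$. The total failure probability over all classes, all $t$ and all grid points is at most

$$mn\big(e^{-J/8}+(B/\Delta_0+1)e^{-\varepsilon_0\lambda/8}\big)=o(1).$$

For any other $r$ we use the grid point just below it, with error at most $2\Delta_0$. □

## 4. Main algorithm

The algorithm follows Pisinger's plan [14] of fixing the number of items and stopping on a cardinality bound, now with one count for each class. His dynamic programming step is replaced by an enumeration.

Given $\beta$, let $\tau_i$ be the $\beta_i$-th smallest weight of class $i$, or $0$ if $\beta_i=0$. Put $d_j=|w_j-\tau_{i(j)}|$. A solution with count vector $\beta$ differs from the lightest such solution in a set $F$ of items. In each class it adds as many items as it removes, so its weight is $v(\beta)+\sum_{j\in F}d_j$.

0. **Algorithm** fcknap
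1. Sort each class. List the feasible count vectors by nonincreasing $k\cdot\beta$. Set $z\leftarrow0$.
2. **for** each $\beta$ in the list **do**
3. &emsp;**if** $c+k\cdot\beta\le z$ **then** stop.
4. &emsp;Enumerate all sets $F$ with $\sum_{j\in F}d_j\le r(\beta)$.
5. &emsp;Whenever $F$ gives a solution with count vector $\beta$, update $z$ and the best solution.

The algorithm is exact on every input, since $c+k\cdot\beta$ bounds the value of all feasible solutions with count vector $\beta$. Let $z^*$ be the optimal value. We show that line 4 is only reached with a small residual capacity.

**Theorem 4.** *W.h.p. the following holds for every capacity in the window. If $r(\beta)>(4m+1)L^2/n$, then $c+k\cdot\beta<z^*$.*

**Proof.** If $\kappa\cdot\beta<\kappa\cdot\beta'-3$, the lightest solution with count vector $\beta'$ already has value greater than $c+k\cdot\beta$, by (4) and (5).

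Otherwise (5) gives $r(\beta)+D(\beta)\le2+3\sigma$. By (6) we then have $|\beta-\beta'|=O(\sqrt n)$.

Put $L_1=\lceil L\rceil$. The form $\sum_{i\le\rho}\tau_iy_i$ maps the more than $L_1^\rho$ points of $\{0,\dots,L_1\}^\rho$ into $[0,\rho L_1]$. By the pigeonhole principle there is a nonzero integer vector $y$, supported on the first $\rho$ classes, with

$$|y|\le L_1,\qquad|\tau\cdot y|\le\rho L^{1-\rho}=\rho L^2/n .$$

Since $\kappa_1,\dots,\kappa_\rho$ are independent, we may choose the sign of $y$ so that $\kappa\cdot y>0$. Condition (3) with $\eta=1$ gives $\kappa\cdot y\ge1/n$ for large $n$. By Theorem 2,

$$|v(\beta+y)-v(\beta)|\le|\tau\cdot y|+\rho L_1(2L_1+\ell)/n\le4mL^2/n .$$

Thus $L^2/n\le r(\beta+y)=O(1)$. Also, the first component of $\beta+y$ lies in $[\varepsilon_0n,(1-\varepsilon_0)n]$.

Apply Theorem 3 to class 1 with $\lambda=\sqrt L$. It gives a feasible solution with count vector $\beta+y$ and weight $c-O(n^{-2})$. By (4) its value is at least $c+k\cdot\beta+1/n-O(n^{-2})$, which exceeds $c+k\cdot\beta$. □

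**Theorem 5.** *W.h.p., for every capacity in the window, Algorithm fcknap runs in time $\exp(O(n^{1/(\rho+1)}))\cdot(\log R)^{O(1)}$.*

**Proof.** Suppose that $\beta$ is as in Theorem 4. The count vector $\beta^\circ$ of an optimal solution has $c+k\cdot\beta^\circ\ge z^*>c+k\cdot\beta$, so it comes earlier in the list. The algorithm therefore stops no later than line 3 for $\beta$. Hence line 4 is executed only when $r(\beta)\le(4m+1)L^2/n$.

The sets $F$ are counted by an exponential moment bound, as in [7]. With $\nu=n/L$, the number of sets with $\sum_{j\in F}d_j\le(4m+1)L^2/n$ is at most

$$
e^{(4m+1)L}\prod_j(1+e^{-\nu d_j})\le\exp\Big((4m+1)L+\sum_je^{-\nu d_j}\Big).
$$

By Theorem 1(i), an interval of length $1/\nu$ holds at most $2L$ weights of each class. The last sum is therefore at most $4mL\sum_{p\ge0}e^{-p}\le7mL$. The family of these sets is closed under taking subsets, so depth-first search lists it in polynomial time per set. There are at most $(n+1)^m$ count vectors. □

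Bellman's recursion solves (2) in $O(n^2R)$ operations, which is polynomial when $R<n^3$. Running it alongside fcknap removes the restriction on $R$ and proves the upper bound in (1).

## 5. The slack of an optimal solution

For the lower bound we need the opposite estimate: the best count vector usually leaves a residual capacity that is not much smaller than $L^2/n$.

**Theorem 6.** *Fix $0<\varepsilon<1$ and put $\lambda=L^{1-\varepsilon}$. W.h.p., for all but an $o(1)$ fraction of the capacities in the window, every optimal solution has weight at least*

$$c-e^{-\zeta\lambda}-4N/R .$$

**Proof.** We first show that for each real $u$ with $|u|\le L$ there is an integer vector $y$, supported on the first $\rho$ classes, such that

$$
|y|\le L^{1+o(1)},\qquad|\kappa\cdot y-u|\le L^{1-\rho+o(1)}. \tag{7}
$$

The symmetric convex body

$$P=\Big\{\xi\in\mathbb R^\rho:\ |\xi_i|\le L\text{ for }i<\rho,\ \ \Big|\sum_{i\le\rho}\kappa_i\xi_i\Big|\le L^{1-\rho}\Big\}$$

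has volume $2^\rho/\kappa_\rho$, and its points have norm $O(L)$. Let $t_1\le\dots\le t_\rho$ be its successive minima with respect to $\mathbb Z^\rho$. Condition (3) gives $t_1\ge L^{-o(1)}$. Minkowski's second theorem [8] gives $t_1\cdots t_\rho\le\kappa_\rho$, and so $t_\rho\le L^{o(1)}$. Express $(0,\dots,0,u/\kappa_\rho)$ in terms of $\rho$ independent integer vectors of $t_\rho P$, and round the coefficients. The error lies in $\rho t_\rho P$, which proves (7).

For each capacity $c$, let $\beta^*$ maximize $\kappa\cdot\beta$ over the feasible count vectors. Ties are broken in favour of the smallest $v(\beta)$. Since $\beta'$ is feasible, (5) shows that

$$
0\le\kappa\cdot(\beta^*-\beta')\le2/\sigma,\qquad r(\beta^*)\le2,\qquad D(\beta^*)\le2. \tag{8}
$$

Fix a small $\eta\in(0,1)$ and put $g=L^{2+\eta}/n$. Apply (7) to $u=(c-v(\beta')-2g)/\sigma$. For large $n$ we get $\sigma|\kappa\cdot y-u|\le g$, and Theorem 2 gives $D(\beta'+y)\le g$. By (5), the vector $\beta'+y$ is feasible. Consequently $\kappa\cdot(\beta^*-\beta')\ge\kappa\cdot y$, and (5) yields $D(\beta^*)\le3g$. By (6),

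$$|\beta^*-\beta'|=O(L^{1+\eta/2}).$$

We now count the values taken by $\kappa\cdot\beta^*$ as $c$ runs through the window. By (6) and (8) there are $O(1)$ possibilities for the inactive components of $\beta^*$. Once these are fixed, (3) shows that distinct values differ by $\Omega(L^{-(1+\eta/2)(\rho-1+\eta)})$. By (8) all values lie in an interval of length $O(1)$. For small enough $\eta$ there are therefore at most $L^{\rho-1+\varepsilon}$ values.

By the tie-breaking rule, $v(\beta^*)$ is determined by $\kappa\cdot\beta^*$. The fraction of capacities with $r(\beta^*)=c-v(\beta^*)<2\lambda^2/n$ is thus at most

$$L^{\rho-1+\varepsilon}\big(2L^{1-\rho-2\varepsilon}+1/R\big)=o(1).$$

For every other capacity, Theorem 3 applied to class 1 gives a feasible solution with count vector $\beta^*$ and weight at least $c-\Delta$. Hence $z^*\ge c-\Delta+\kappa\cdot\beta^*-N/R$. On the other hand, a feasible solution of weight $W$ has value at most $W+\kappa\cdot\beta^*+N/R$. An optimal solution must therefore have $W\ge c-\Delta-2N/R$. □

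**Corollary 7.** *Let $\ln R=n^{\theta+o(1)}$ with $\theta>0$ fixed, and define $\mu$ as in (1). W.h.p. the optimal value takes $\exp(n^{\mu+o(1)})$ distinct values as $c$ runs through the window.*

**Proof.** There are $R$ capacities. By Theorem 4, every optimal solution for any of them weighs at most $v(\beta)+(4m+1)L^2/n$, where $\beta$ is its count vector. The proof of Theorem 5 shows that there are $\exp(O(L))$ such solutions. This gives the upper bound.

At least $R/2$ capacities satisfy the conclusion of Theorem 6. If two of them, $c<c'$, have the same optimal value, then an optimal solution for $c$ is also optimal for $c'$. Hence $c'-c\le e^{-\zeta\lambda}+4N/R$. The number of values is therefore at least $\frac12\big(e^{-\zeta\lambda}+(4N+1)/R\big)^{-1}$, and $\varepsilon$ is arbitrary. □

## 6. A lower bound for all algorithms

We return to integer weights. The Shortest Independent Vectors Problem (SIVP) with factor $f$ asks for $d$ independent vectors in a given lattice of dimension $d$, the longest of which is at most $f$ times as long as necessary. We use the following form of Ajtai's theorem [1], due to Gentry, Peikert and Vaikuntanathan [9, Proposition 5.7].

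> Let $M$ and $H$ be polynomially bounded in $d$, and let $q\ge H\cdot\omega(\sqrt{d\log d})$ be prime. Suppose that an algorithm, given uniformly random $A\in\mathbb Z_q^{d\times M}$ and $u\in\mathbb Z_q^d$, finds with non-negligible probability an integer vector $e$ with $Ae\equiv u\pmod q$ and $\|e\|_2\le H$. Then a randomized polynomial-time reduction using this algorithm solves SIVP with factor $H\cdot\tilde O(\sqrt d)$ in every lattice of dimension $d$.

Packing vectors modulo $q$ into single numbers is a known device. Vafa and Vaikuntanathan [17] used such a packing to show that very accurate random number partitioning is hard. Theorem 6 is what makes the idea applicable here, since it forces an optimal knapsack solution to be very accurate.

**Theorem 8.** *Let $\ln R=n^{\theta+o(1)}$ with $\theta>0$ fixed, and assume that $R,k_1,\dots,k_m$ can be computed in time polynomial in $n$. Fix a rational $\delta$ with $0<\delta<\mu$. Suppose that a randomized algorithm finds an optimal solution of the random problem (2) within time $T(n)$, with probability bounded away from zero for large $n$. Then SIVP with factor $d^{O(1)}$ can be solved in the worst case in randomized time $T(\lceil d^{1/\delta}\rceil)$ times a polynomial in the input length.*

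**Proof.** Given $d$, put $n=\lceil d^{1/\delta}\rceil$ and choose a prime $q\in[n^3,2n^3]$. Take $M=N+d$ and $H=n^2$. Let $[A'\,|\,U]$ and $u$ be a random instance of the modular problem, where $U$ is a $d\times d$ matrix. W.h.p. $U$ is invertible. The columns $A_1,\dots,A_N$ of $U^{-1}A'$ and the column $A_0=U^{-1}u$ are then independent and uniform.

Regard their entries as digits in $\{0,\dots,q-1\}$. For $j=0,\dots,N$ put

$$
a_j=\sum_{t=0}^{d-1}A_{tj}q^t,\qquad w_j=1+\Big\lfloor\frac{a_jR+\xi_j}{q^d}\Big\rfloor ,
$$

where the $\xi_j$ are independent and uniform in $\{0,\dots,R-1\}$. Since $a_jR+\xi_j$ is uniform in $\{0,\dots,Rq^d-1\}$, the $w_j$ are independent and uniform in $\{1,\dots,R\}$. They define an instance of (2) with exactly the required distribution.

We have $\ln q^d=O(n^\delta\ln n)$ and $\delta<\theta$. Thus $R\ge q^d$ for large $n$, and

$$0<q^dw_j/R-a_j<2. \tag{9}$$

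Run the knapsack algorithm, and apply Theorem 6 with $(1-\varepsilon)/(\rho+1)>\delta$. With probability bounded away from zero we obtain a binary vector $x$ with

$$0\le c-\sum_{j=1}^Nw_jx_j\le R/q^d .$$

Multiply by $q^d/R$ and use (9). The integer

$$e_0=\lfloor\gamma n\rfloor q^d+a_0-\sum_{j=1}^Na_jx_j$$

then satisfies $|e_0|\le2N+3$.

Put $y_t=\sum_{j=1}^NA_{tj}x_j-A_{t0}$, so that $|y_t|\le Nq$. We have $e_0+\sum_ty_tq^t\equiv0\pmod{q^d}$. It follows by induction that the carries $e_{t+1}=(y_t+e_t)/q$ are integers, and that $|e_{t+1}|\le N+|e_t|/q\le2N+3$.

With $e=(e_0,\dots,e_{d-1})$ we obtain $\sum_jA_jx_j+e\equiv A_0$, and hence $A'x+Ue\equiv u\pmod q$. Since $d\le\sqrt n$, the vector $(x,e)$ has Euclidean length $O(n^{5/4})$, which is at most $H$ for large $n$. The quoted theorem completes the proof. □

**Corollary 9.** *Assume that for no $\varepsilon>0$ can SIVP be solved with a polynomial factor in randomized time $\exp(d^{1-\varepsilon})$ times a polynomial in the input length. Under the conditions of Theorem 8, $\mu$ is the infimum of the exponents $a$ for which the random problem (2) can be solved in time $\exp(O(n^a))$ with probability bounded away from zero.*

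**Proof.** Section 4 gives every $a>\mu$. If some $a<\mu$ were possible, Theorem 8 with $a<\delta<\mu$ would solve SIVP in time $\exp(O(d^{a/\delta}))$ times a polynomial. □

For example, let $\ln R=n^{\theta+o(1)}$ with $\theta\ge1/2$. The exponents are as follows.

| Relative charges $\kappa$ | Capacity ratio $\gamma$ | $\rho$ | Exponent $\mu$ |
|---|---|---|---|
| $1/10$ (SCKP) | $0<\gamma<1/2$ | 1 | $1/2$ |
| $(2,3)/10$ | $0<\gamma<13/18$ | 1 | $1/2$ |
| $(1,\sqrt2)/10$ | $0<\gamma<3/4$ | 2 | $1/3$ |
| $(1,\sqrt2,\sqrt3)/10$ | $0<\gamma<1$ | 3 | $1/4$ |
| $(1,\sqrt2,\sqrt3)/10$ | $1<\gamma<5/4$ | 2 | $1/3$ |
| $(1,\sqrt2,\sqrt3)/10$ | $5/4<\gamma<3/2$ | 1 | $1/2$ |

## 7. The threshold for strongly correlated problems

For one charge, the change of behaviour at $\ln R\approx\sqrt n$ can be located exactly. Let $b$ be the break item when the items are sorted by weight, so that $b-1$ is the largest number of items that fit. Theorem 6 of [14] estimates how often one interchange attains the bound $c+k(b-1)$. We determine how often any solution attains it. Write $x_+=\max\{x,0\}$.

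**Theorem 10.** *Let the $n$ weights be independent and uniform in $\{1,\dots,R\}$, where $\ln R=(\alpha+o(1))\sqrt n$ and $\alpha>0$. Let $k>0$, and let $c$ be uniform in $\{0,\dots,\sum_jw_j-1\}$. Then*

$$
\Pr\big[z^*=c+k(b-1)\big]\ \longrightarrow\ \Big(1-\frac{3\alpha^2}{2\pi^2}\Big)_+^2 .
$$

**Proof.** Put $\beta=b-1$ and write $c=v(\beta)+r$. Here $r\ge0$ is less than the weight of the break item. The bound is attained exactly when some set of $\beta$ items has *excess* $r$, meaning weight $v(\beta)+r$.

The fraction of capacities with $r\ge yR$ is asymptotically $\sum_j(w_j-yR)_+/\sum_jw_j$, which tends in probability to $(1-y)_+^2$. Put $y^*=3\alpha^2/(2\pi^2)$, so that $\alpha=\pi\sqrt{2y^*/3}$. It suffices to prove two claims for every small $\varepsilon>0$.

(a) W.h.p. the bound is attained for only $o(nR)$ capacities with $r\le(y^*-\varepsilon)R$.

(b) W.h.p. it is missed for only $o(nR)$ capacities with $r\ge(y^*+\varepsilon)R$ and $\varepsilon n\le\beta\le(1-\varepsilon)n$.

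Let $M=n^{1/4}$, and cut $\{1,\dots,R\}$ into cells of $Q=\lfloor R/M^3\rfloor$ consecutive integers, with at most one shorter cell at the end. W.h.p. every full cell contains $(1+o(1))M$ weights and the short cell at most $2M$. Condition on such an assignment of items to cells. The weights remain independent and are uniform in their cells.

*Proof of (a).* Let $\tau R$ be the $\beta$-th smallest weight, with $\tau=0$ if $\beta=0$. As in Theorem 5, for any fixed $\nu>0$ the logarithm of the number of $\beta$-sets with excess at most $yR$ is at most

$$
\nu y\sqrt n+\sum_j\ln\big(1+e^{-\nu\sqrt n\,|w_j/R-\tau|}\big)\le\Big(\nu y+\frac{\pi^2}{6\nu}+o(1)\Big)\sqrt n .
$$

We have compared the sum, cell by cell, with the integral $\int_0^\infty\ln(1+e^{-\nu u})\,du=\pi^2/(12\nu)$. For $\nu=\pi/\sqrt{6y}$ the right side is $(\pi\sqrt{2y/3}+o(1))\sqrt n$. When $y=y^*-\varepsilon$, each $\beta$ therefore contributes $o(R)$ capacities.

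*Proof of (b).* Fix $\beta$. Give the number $0$ to the cell containing the $\beta$-th smallest weight, and let $\tau R$ now denote the left end of that cell. Then $\varepsilon/2\le\tau\le1-\varepsilon/2$, and the break item weighs at most $\tau R+2Q$. Fix $r=yR$ with $y^*+\varepsilon\le y\le\tau+2Q/R$.

Put
$$y_0=y^*+\varepsilon/4,\qquad \nu=\pi/\sqrt{6y_0},\qquad \psi(u)=1/(1+e^{\nu u}),$$
and let $A$ be a large constant. Starting from the $\beta$ lightest items, remove $\lfloor M\psi(p/M)\rfloor$ items of cell $-p$ and insert equally many items of cell $p$, for each $1\le p\le AM$. Every solution obtained in this way has excess $(y_1+o(1))R$, where

$$y_1=2\int_0^Au\,\psi(u)\,du<\frac{\pi^2}{6\nu^2}=y_0 .$$

By Stirling's formula, the logarithm of the number of these solutions is

$$(2+o(1))\sqrt n\int_0^A\mathcal H(\psi(u))\,du,$$

where $\mathcal H$ is the binary entropy in natural units. Since $\mathcal H(\psi(u))=\ln(1+e^{-\nu u})+\nu u\psi(u)$, we have

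$$2\int_0^\infty\mathcal H(\psi(u))\,du=\frac{\pi^2}{3\nu}=\pi\sqrt{2y_0/3}>\alpha .$$

For large $A$ there are thus more than $R$ solutions. Select $\lfloor Q/\ln n\rfloor$ of them, using only the assignment to cells. Two distinct solutions have equal excess with probability at most $1/Q$. By Markov's inequality, the set $G$ of their excesses has at least $Q/(3\ln n)$ elements with probability $1-O(1/\ln n)$.

One more interchange completes the solution. Choose an item $h$ in the cell containing the point $(\tau-y+y_1+\varepsilon/4)R$. This point is positive and at most $(\tau-\varepsilon/2)R$, so $h$ is packed and has not been used above. We need an item with weight in $w_h+r-G$ to replace it.

All elements of this set equal $(\tau+\varepsilon/4+o(1))R$. They lie in full cells whose items are unpacked and have weights independent of $G$ and $w_h$. The probability that no suitable item exists is at most $\exp(-M|G|/(2Q))=o(1)$.

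These estimates are uniform in $\beta$ and $r$. The expected number of missed capacities is therefore $o(nR)$, and (b) follows from Markov's inequality. □

In particular, the bound is attained with vanishing probability once $\ln R\sim\alpha\sqrt n$ with $\alpha\ge\pi\sqrt{2/3}$. This is the constant in the Hardy–Ramanujan formula for the number of partitions of an integer.

## 8. Conclusion

Under the lattice assumption, random strongly correlated problems with long coefficients are hard for every algorithm, but their complexity is only $\exp(n^{1/2+o(1)})$. With several charges the exponent is $1/(\rho+1)$. It depends on the rational relations between the charges, and it can jump when the capacity grows enough to pack a whole class. Lengthening the coefficients beyond about $n^{1/(\rho+1)}$ bits does not raise it.

The results are asymptotic, and we have made no computational experiments. Only the lower bound on the running time is conditional. It also uses the random offset in the capacity, so we make no hardness claim for a single prescribed capacity. It remains open to determine the complexity for charges that violate (3), and to decide whether the $o(1)$ in the lower bound can be removed.
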